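# An approximate multiflow locking theorem for partial cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A family of partial cuts (pairs of disjoint terminal sets) is *lockable* if every undirected network on these terminals has one multiflow that is a maximum flow for all members. Lockable families were determined by Karzanov and Lomonosov for bipartitions, and by Hirai for partial cuts. We determine when fractional multiflows can achieve locking up to a constant factor. Call the best factor the *locking ratio*.

A class of families has bounded locking ratio if and only if it has no arbitrarily large *cubes*, *fans* or *ladders*. The ratio is at most polynomial in the size of the largest such configuration. If terminals may be duplicated, it is also at least of the order of a fixed power of that size. For bipartitions the ratio is $O(\sqrt d)$, where $d$ is the size of the largest cube (the dual VC dimension), and this order is attained for every $d$.

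## 1 Introduction

A *network* $(G,T,c)$ consists of a finite undirected graph $G$, a set $T\subseteq VG$ of *terminals*, and nonnegative edge capacities $c$. A *multiflow* gives nonnegative real values to paths joining distinct terminals, subject to the capacities. The paths may pass through other terminals.

A *partial cut* $h$ is an unordered pair of disjoint nonempty subsets of $T$, called its *sides*. The remaining terminals form its *gap*, and $h$ is a *bipartition* if the gap is empty. We say that $h$ *separates* two terminals if they lie in opposite sides. Let $\kappa_h$ be the maximum flow value between the two sides. For a multiflow $f$, let $f(h)$ be the total value of the paths whose ends are separated by $h$.

Let $\mathcal A$ be a nonempty finite family of partial cuts. Its *locking ratio* $\rho(\mathcal A)$ is the least number $\rho$ such that every network with terminal set $T$ has a multiflow $f$ with
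$$f(h)\ge \kappa_h/\rho\qquad(h\in\mathcal A).$$
Thus $1\le\rho(\mathcal A)\le|\mathcal A|$, and $\mathcal A$ is lockable exactly when $\rho(\mathcal A)=1$.

Two partial cuts *cross* unless they can be written as $(A,B)$ and $(C,D)$ with $A\subseteq C$ and $B\supseteq D$. They cross *irregularly* if, moreover, their gaps differ. The following theorem is due to Karzanov and Lomonosov [10] for bipartitions and to Hirai [8] in general.

**Theorem 1.1** ([8, 10]). *We have $\rho(\mathcal A)=1$ if and only if no three members of $\mathcal A$ cross pairwise and no two cross irregularly.*

This leaves open how badly locking fails for the other families. To answer this, we name three configurations. Members $h_1,\dots,h_n$ of $\mathcal A$ form

- a *cube* if, for each of the $2^n$ ways to choose a side of every $h_i$, the chosen sides have a common terminal;
- a *fan* if there are terminals $t,s_1,\dots,s_n$ such that $h_i$ separates $s_i$ from $t$, and $s_i$ lies in the gap of $h_j$ for all $j\ne i$;
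- a *ladder* if there are terminals $s_i,t_i$ such that $h_i$ separates $s_i$ from $t_i$, and $s_j,t_j$ lie in the gap of $h_i$ for all $j>i$.

Let $d,q,r\ge1$ be the largest sizes $n$ of a cube, a fan and a ladder in $\mathcal A$, respectively. Members of a cube cross pairwise, and members of a fan or a ladder cross irregularly. So these configurations are large versions of the two obstructions in Theorem 1.1. Our main result says that nothing else obstructs approximate locking.

To *duplicate* a terminal is to add a new terminal lying in exactly the same sides. This does not change $d,q,r$. Let $\rho^*(\mathcal A)$ be the supremum of the locking ratio over all families obtained from $\mathcal A$ by duplications. Throughout, all implied constants are absolute.

**Theorem 1.2.** *Every family $\mathcal A$ of partial cuts satisfies*
$$\Omega(d^{1/3}+q+\log r)\le\rho(\mathcal A)\le\rho^*(\mathcal A)\le(d+q+r)^{O(1)},$$
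*and $\rho^*(\mathcal A)=\Omega(d^{1/3}+q+r)$. In particular, a class of families has bounded locking ratio if and only if the sizes of its cubes, fans and ladders are bounded.*

The bounds depend neither on $|T|$ nor on $|\mathcal A|$. For bipartitions we have $q=r=1$, and we find the exact order of the worst case.

**Theorem 1.3.** *Every family of bipartitions has $\rho(\mathcal A)=O(\sqrt d)$. For every $k\ge1$ there is a family of bipartitions with $d=k$ and $\rho(\mathcal A)\ge\sqrt k/6$.*

The closest quantitative work concerns vertex cut sparsifiers, introduced by Moitra [14], where all bipartitions of $T$ are considered at once. Makarychev and Makarychev [13] related them to Lipschitz extension. Naor [15] recently obtained quality $O(\sqrt{\log|T|})$ by solving Ball's extension problem for $L_1$; see also [17]. Theorem 1.3 recovers this bound, since $d\le\log_2|T|$, and replaces $\log|T|$ by a parameter of the family. Partial cuts lead to a Lipschitz *selection* problem. General selection theorems, such as [3], have constants depending on the dimension of the convex sets involved, which is unbounded here.

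Our proof works with the dual metric. Its two main steps are a separation lemma for families without large cubes (Lemma 2.4) and a structure lemma for families without large fans and ladders (Lemma 2.5). Borrowed techniques are credited where they are used.

## 2 Proof

### 2.1 Preliminaries

Label the sides of each $h\in\mathcal A$ by $0$ and $1$. A terminal $t$ then gives a vector in $\{0,1,*\}^{\mathcal A}$, also denoted by $t$, where $t(h)=*$ means that $t$ lies in the gap of $h$. The *support* of a vector is the set of its non-$*$ coordinates. A vector is *total* if its support is $\mathcal A$, and $v$ *extends* $u$ if it agrees with $u$ on the support of $u$.

For a positive weight $\alpha$ on $\mathcal A$, put
$$\Delta(u,v)=\{h:\{u(h),v(h)\}=\{0,1\}\},\qquad \mu(u,v)=\alpha(\Delta(u,v)).$$
For $u\in\mathbf R^{\mathcal A}$ put $\|u\|=\sum_h\alpha(h)|u(h)|$. On total vectors, $\mu$ is the metric given by this norm. Metrics are allowed to vanish on distinct points.

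A set $\mathcal G\subseteq\{0,1\}^{\mathcal A}$ *shatters* $S\subseteq\mathcal A$ if $\mathcal G|_S=\{0,1\}^S$. Its *VC dimension* is the largest size of a shattered set.

The first lemma is standard duality; compare [13].

**Lemma 2.1.** *The following are equivalent.*

1. *$\rho(\mathcal A)\le L$.*
2. *For every positive $\alpha$, every network, and every metric $\ell$ on $VG$ with $\ell\ge\mu$ on $T$, we have $\sum_h\alpha(h)\kappa_h\le L\sum_{xy\in EG}c(xy)\ell(x,y)$.*
3. *For every positive $\alpha$ and every finite metric space $(X,\ell)$ with $T\subseteq X$ and $\ell\ge\mu$ on $T$, there is an $L$-Lipschitz map $F:X\to([0,1]^{\mathcal A},\|\cdot\|)$ such that $F(t)$ extends $t$ for all $t\in T$.*

*Proof.* By convex separation, (1) says that $\max_f\sum_h\alpha(h)f(h)\ge\sum_h\alpha(h)\kappa_h/L$ for every network and every positive $\alpha$. By linear programming duality, this maximum is the minimum of $\sum c(xy)\ell(x,y)$ over the metrics in (2). So (1) and (2) are equivalent.

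The max-flow min-cut theorem, applied to level sets, gives
$$\sum_h\alpha(h)\kappa_h=\min_F\sum_{xy}c(xy)\|F(x)-F(y)\|,$$
where $F:VG\to[0,1]^{\mathcal A}$ ranges over the maps with $F(t)$ extending $t$. Hence (3) implies (2). The converse follows from the minimax theorem, with $c$ ranging over the capacities on the complete graph on $X$. ∎

Let $\mathcal G\subseteq\{0,1\}^{\mathcal A}$ have no constant coordinate. We may regard $\mathcal G$ as a terminal set and the coordinates as bipartitions of it.

**Lemma 2.2.** *Suppose that this family has locking ratio at most $K$. Let $(X,\ell)$ be a finite metric space, and let $g:X\to\mathcal G$ and $\omega:X\to\mathbf R_+$ satisfy*
$$\mu(g_x,g_y)\le\ell(x,y)+\omega(x)+\omega(y)\qquad(x,y\in X).\tag{2.1}$$
*Then some $K$-Lipschitz map $F:X\to[0,1]^{\mathcal A}$ satisfies $\|F(x)-g_x\|\le K\omega(x)$ for all $x$.*

*Proof.* Take the disjoint union of $(X,\ell)$ and $(\mathcal G,\mu)$, and join each $x$ to $g_x$ by an edge of length $\omega(x)$. By (2.1), the shortest path metric equals $\mu$ on $\mathcal G$. Apply Lemma 2.1(3). ∎

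For $\beta:\mathcal A\to\mathbf R_+$, a *$\beta$-sample* contains each $h$ independently with probability $1-e^{-\beta(h)}$. Equivalently, it is the set of points hit by a Poisson process of intensity $\beta$.

We use three known facts about a set $\mathcal G\subseteq\{0,1\}^{\mathcal A}$ of VC dimension at most $D$, where $D\ge1$.

- **Counting** [18]. We have $|\mathcal G|_S|\le(|S|+1)^D$ for every $S$.
- **Nets** [7]. There is an absolute constant $C_0$ with the following property. For any probability measure on $\mathcal A$, with probability at least $3/4$, a set of $C_0D$ independent random points meets every set $\{h:g(h)=1\}$, $g\in\mathcal G$, of measure at least $1/2$.
- **Orientation** [5, 6]. For every $S$, the graph on $\mathcal G|_S$ joining vectors that differ in exactly one coordinate has an orientation with all out-degrees at most $D$.

The next lemma is the prediction bound of Haussler, Littlestone and Warmuth [6], restated for samples of this kind.

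**Lemma 2.3.** *There is a rule $\pi$ assigning a vector of $\{0,1\}^{\mathcal A}$ to each restriction $g|_S$, where $g\in\mathcal G$ and $S\subseteq\mathcal A$, such that*
$$\mathbf E\,\beta\big(\Delta(\pi(g|_S),g)\big)\le D$$
*for all $g\in\mathcal G$, all $\beta$, and a $\beta$-sample $S$.*

*Proof.* Fix an orientation for every $S$. Let $\pi(g|_S)$ agree with $g$ on $S$. For $h\notin S$, the vector $g|_S$ has one or two extensions in $\mathcal G|_{S+h}$. Use the value at $h$ of the unique extension, or of the head of the edge joining the two.

An error at $h$ means that an edge in direction $h$ leaves $g|_{S+h}$. The probability of the sample $S+h$ is $e^{\beta(h)}-1\ge\beta(h)$ times that of $S$. So the expectation is at most the expected out-degree of $g|_S$. ∎

### 2.2 Only-if part

We prove the lower bounds. Deleting members or terminals does not increase the locking ratio, since unused terminals can be left isolated.

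**Fans.** Join a new node to $t,s_1,\dots,s_q$ by edges of capacity one. Each $\kappa_{h_i}$ is at least one. A path counted by $f(h_i)$ joins $s_i$ and $t$, and so uses the edge at $t$. Thus $\sum_if(h_i)\le1$, and $\rho\ge q$.

**Ladders.** For $1\le k\le p$, split $[0,1]$ into $3^{k-1}$ equal parts, and call their middle thirds the intervals of *level* $k$. An end of an interval of level $k$ is at distance at least $3^{-k}$ from every other end of level at most $k$.

We shall place a pair of terminals at the ends of each interval and join consecutive terminals by edges of capacity one. Let $\ell$ be the distance on the line, so that $\sum c(xy)\ell(x,y)\le1$.

Suppose that $r\ge2p\cdot9^p$, and put $n=3^p$. Take $p$ consecutive windows of $2n^2$ indices in a ladder. The terminals of a ladder are all distinct.

*Case 1: each window contains a member having at least $n$ terminals of that window in each side.* Call this member $h'_k$ for the $k$-th window, and give it weight $3^{-k}/2$. At level $k$, place pairs from the $k$-th window that are separated by $h'_k$. Then $\kappa_{h'_k}\ge3^{k-1}$.

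Consider two placed terminals, and let $k$ be the larger of their levels. They can be separated by $h'_j$ only if $j\ge k$. Hence $\mu\le\ell$.

*Case 2: in some window, every $h_j$ has a side containing fewer than $n$ terminals of the window.* Rename the terminals so that this side contains $s_j$. Join $j$ to $i\ne j$ if the side contains $s_i$ or $t_i$. This graph has average degree at most $2n-4$, so it has a stable set of size $n$.

Place pairs $(s_j,t_j)$ from this stable set, in increasing order of $j$, at the levels $1,2,\dots,p$. Give $h_j$ weight $3^{-k}/2$ if its pair has level $k$. If $h_j$ separates two placed terminals, then one of them is $s_j$ and the other has index at most $j$. So at most one weighted member separates them, and again $\mu\le\ell$. Also $\kappa_{h_j}\ge1$.

In both cases $\sum\alpha(h)\kappa_h\ge p/6$. Lemma 2.1, applied to the weighted members, gives $\rho=\Omega(\log r)$. If duplication is allowed, use Case 1 with $p=r$, with $h'_k=h_k$, and with copies of $(s_k,t_k)$ at level $k$. This gives $\rho^*\ge r/6$.

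**Cubes.** We combine the linearization method of [9] with Grünbaum's lower bound [4] for projections onto $\ell_1^k$, as is done in [13].

Put $m=\lceil\sqrt k\rceil$ and $T=\{-m,\dots,m\}^k$. Take the $2mk$ bipartitions $\{t_i\le j\},\{t_i>j\}$, with unit weights. Then $d=k$ and $\mu$ is the $\ell_1$ distance. Let $\rho$ be the locking ratio of this family.

Let $\operatorname{cl}:\mathbf R^k\to[-m,m]^k$ be coordinatewise truncation. Define an isometry $J$ from $\ell_1^k$ into $W=\ell_\infty(\{\pm1\}^k)$ by $(Jv)(\eta)=\langle v,\eta\rangle$. For $x\in W$, choose $v(x)\in\mathbf Z^k$ with $Jv(x)$ nearest to $x$, and put
$$g_x=\operatorname{cl}(v(x)),\qquad\omega(x)=\|x-Jv(x)\|_\infty .$$
Then (2.1) holds.

Apply Lemma 2.2 to the finite subsets of $W$ and use compactness. Add up the $2m$ coordinates belonging to each direction and subtract $m$. This gives a $\rho$-Lipschitz map $\Phi:W\to\ell_1^k$ with $\|\Phi(Jv)-\operatorname{cl}(v)\|_1\le\rho k$ for all $v\in\mathbf R^k$. After convolution with a narrow bump function, $\Phi$ is smooth and this bound holds with $2\rho k$.

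Let $w(v)=(2m)^{-k}e^{-\|v\|_1/m}$ and $P=\int D\Phi(Jv)\,w(v)\,dv$. The linear map $P:W\to\ell_1^k$ has norm at most $\rho$. Since $|\partial_iw|=w/m$ almost everywhere, integration by parts gives
$$\operatorname{tr}(PJ)\ge\int(\operatorname{div}\operatorname{cl})\,w\,dv-\frac{2\rho k}m=(1-e^{-1})k-\frac{2\rho k}m .$$

On the other hand, let $\epsilon$ be uniform in $\{\pm1\}^k$, and put $\sigma_\epsilon(\eta)=\operatorname{sign}\langle\epsilon,\eta\rangle$. Then $\mathbf E\,\epsilon_i\sigma_\epsilon=\lambda Je_i$, where $\lambda=\mathbf E|\sum_i\epsilon_i|/k$. Hölder's inequality with the second and fourth moments gives $\lambda\ge1/\sqrt{3k}$. Therefore
$$\operatorname{tr}(PJ)=\lambda^{-1}\mathbf E\langle P\sigma_\epsilon,\epsilon\rangle\le\rho\sqrt{3k}.$$
The two bounds give $\rho\ge\sqrt k/6$, which is the second assertion of Theorem 1.3.

A cube of size $2mk$ realizes every total vector on its members. So it contains a copy of this example after deleting terminals. Thus every family has $\rho=\Omega(d^{1/3})$.

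### 2.3 If part: bipartitions

Here the terminals form a set of total vectors of VC dimension $d$. Fix $\alpha$.

**Lemma 2.4.** *There is an absolute constant $C_1$ with the following property. For each $R>0$, one can assign random sets $Z_s\subseteq T$ to the terminals $s$ so that, whenever $R\le\mu(s,t)<2R$, the following holds with probability at least $e^{-C_1d}$: the sets $Z_s$ and $Z_t$ coincide, contain one of $s,t$, and have $\mu$-distance at least $R/4$ from the other.*

*Proof.* Put $\lambda=d/R$. Let $S$ be a $\lambda\alpha$-sample and $S'$ an independent $K\lambda\alpha$-sample, where $K$ is a large absolute constant. Let $Z_s$ be the set of terminals agreeing with $\pi(s|_S)$ on $S'$.

With probability at least $e^{-2d}$, the sample $S$ misses $\Delta(s,t)$. Condition on this event. Then $\pi(s|_S)=\pi(t|_S)=:u$, and $Z_s=Z_t$. The conditional law of $S$ is that of a sample of intensity $\lambda\alpha$ off $\Delta(s,t)$ and zero on it. By Lemma 2.3 and Markov's inequality, with conditional probability at least $1/2$,
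$$\alpha\big(\Delta(u,s)\setminus\Delta(s,t)\big)\le2R .$$

Fix such an $S$. Interchanging $s$ and $t$ if necessary, the set $W=\Delta(s,t)\setminus\Delta(u,s)$ has at least half the weight of $\Delta(s,t)$. Thus $\alpha(W)\ge R/2$ and $\mu(u,s)\le3R$.

With probability at least $e^{-3Kd}$, the sample $S'$ misses $\Delta(u,s)$, and then $s\in Z_s$. Independently, $S'\cap W$ arises from a Poisson number of independent points of $W$, with mean at least $Kd/2$. For large $K$, the net theorem shows that, with probability at least $1/2$, it meets every set $W\cap\Delta(z,u)$, $z\in T$, of weight at least $\alpha(W)/2$.

In that event, every $z\in Z_s$ agrees with $u$ on more than half the weight of $W$. Since $t$ disagrees with $u$ on all of $W$, we get $\mu(z,t)\ge R/4$. ∎

We now verify Lemma 2.1(2) with $L=O(\sqrt d)$. By continuity and scaling, we may assume that $G$ is simple and connected, that the capacities are positive, and that the edge lengths are positive integers. Subdivide the edges into edges of length one, keeping their capacities. The graph distance now dominates $\mu$ on $T$. With $V=\sum_ec(e)$, we must prove $\sum\alpha(h)\kappa_h=O(\sqrt d\,V)$.

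Consider the random walk with transition probabilities $P(x,y)=c(xy)/m(x)$, where $m(x)=\sum_yc(xy)$. An *excursion* is a walk $(x_0,\dots,x_\tau)$, with $\tau\ge1$, whose ends are terminals and whose other nodes are not. Give it mass $m(x_0)\prod_{i<\tau}P(x_i,x_{i+1})$.

The resulting measure $\nu$ is invariant under reversal. Reversing initial segments shows that the total mass of visits to $x$ at times $i<\tau$ is $m(x)$. Hence, for a symmetric function $\chi$,
$$\int\sum_{i<\tau}\chi(x_i,x_{i+1})\,d\nu=2\sum_{xy\in EG}c(xy)\chi(x,y).\tag{2.2}$$
In particular, $\int\tau\,d\nu=2V$. Put $Q=\int\mu(x_0,x_\tau)^2\,d\nu$.

**Step 1.** We show that
$$\sum_h\alpha(h)\kappa_h\le3\sqrt{VQ}+6V.\tag{2.3}$$
The cubic map and the fourth-power potential in this step are taken from [17].

Let $p(x)\in[0,1]^{\mathcal A}$ be the expected vector of the first terminal visited by the walk from $x$, so that $p(t)=t$ on $T$. Obtain $F$ by applying $\psi(u)=3u^2-2u^3$ to each coordinate of $p$. Then $F(t)=t$ on $T$.

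Use the Hilbert norm $|u|^2=\sum\alpha(h)u(h)^2$. Along an excursion, put $a_i=p(x_i)-p(x_0)$ and $\delta_i=a_{i+1}-a_i$. Then $|a_\tau|^2=\mu(x_0,x_\tau)$. We have $|\psi'(u)|\le6|u-e|$ for $u\in[0,1]$ and $e\in\{0,1\}$, so
$$\|F(x_{i+1})-F(x_i)\|\le6|a_i||\delta_i|+6|\delta_i|^2 .$$
Also,
$$|a_{i+1}|^2=|a_i|^2+2\langle a_i,\delta_i\rangle+|\delta_i|^2,$$
$$|a_{i+1}|^4\ge|a_i|^4+4|a_i|^2\langle a_i,\delta_i\rangle+2|a_i|^2|\delta_i|^2 .$$

The terms linear in $\delta_i$ have mean zero. Indeed, $a_0=0$, and $p$ is harmonic outside $T$. Summing over $i<\tau$ and integrating gives
$$\int\sum_{i<\tau}|\delta_i|^2d\nu=\int\mu(x_0,x_\tau)\,d\nu\le2V,\qquad\int\sum_{i<\tau}|a_i|^2|\delta_i|^2d\nu\le Q/2 .$$
Since $\sum\alpha(h)\kappa_h\le\sum c(xy)\|F(x)-F(y)\|$, inequality (2.3) follows from (2.2) and Cauchy–Schwarz.

**Step 2.** We show that $Q=O(dV)$. We use forward and backward martingales as in [16], one scale at a time as in [2].

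Put $B=2^{15}(C_1+1)$. For $R\in2^{\mathbf Z}$, put $n_R=R^2/(Bd)$, and let $\mathcal E_R$ be the set of excursions with $R\le\mu(x_0,x_\tau)<2R$ and $\tau\le n_R$. An excursion outside all these sets has $\mu(x_0,x_\tau)^2\le4Bd\tau$. Thus
$$Q\le8BdV+4\sum_RR^2\nu(\mathcal E_R).\tag{2.4}$$

Fix $R$ with $\mathcal E_R\ne\emptyset$, and write $n=n_R$. Then $n\ge1$, so $R\ge8$. By averaging in Lemma 2.4, fix sets $Z_s$ for which the conclusion holds for the ends of excursions making up at least a fraction $e^{-C_1d}$ of $\nu(\mathcal E_R)$. Call these excursions *good*.

For any excursion, let $\phi$ be the graph distance to $Z_{x_0}$, or zero if this set is empty. Define
$$N=\sum_{i<\tau}\big(\phi(x_{i+1})-P\phi(x_i)\big).$$
Given $x_0$, the summands are martingale differences of absolute value at most $2$.

A good excursion and its reverse use the same function $\phi$. Their values of $N$ differ by
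$$(\phi+P\phi)(x_\tau)-(\phi+P\phi)(x_0).$$
Since $|P\phi-\phi|\le1$, this has absolute value at least $R/2-2\ge R/4$. By invariance under reversal,
$$\nu(\mathcal E_R)\le2e^{C_1d}\,\nu\big(|N|\ge R/8,\ \tau\le n\big).$$

For $k=1,2,4,\dots$, let $N_k$ be the part of the sum $N$ with $k-1\le i\le2k-2$. It vanishes unless $\tau\ge k$, and this event is determined by $x_0,\dots,x_{k-1}$. Over these values of $k$ we have $\sum_{k\le n}(k/n)^{1/4}<8$. So $|N|\ge R/8$ and $\tau\le n$ force
$$|N_k|\ge(R/64)(k/n)^{1/4}$$
for some $k\le n$. By Azuma's inequality, the measure of this last event is at most
$$2\nu(\tau\ge k)\exp\big(-2^{-15}Bd\sqrt{n/k}\big).$$

By the choice of $B$, we get $\nu(\mathcal E_R)\le4\sum_{k\le n}\nu(\tau\ge k)e^{-\sqrt{n/k}}$. Therefore
$$\sum_RR^2\nu(\mathcal E_R)\le4Bd\sum_kk\,\nu(\tau\ge k)\sum_{R:\,n_R\ge k}\frac{n_R}ke^{-\sqrt{n_R/k}} .$$
The inner sum is $O(1)$, because the numbers $n_R$ form a geometric progression. Also $\sum_kk\,\nu(\tau\ge k)\le2\int\tau\,d\nu=4V$. By (2.4), $Q=O(dV)$. Together with (2.3), this proves Theorem 1.3. ∎

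### 2.4 If part: partial cuts

The *composition* $u\circ v$ agrees with $u$ on the support of $u$, and with $v$ elsewhere. This is the operation used for covectors of oriented matroids [1]. We call any vector $t_1\circ\dots\circ t_n$ with $t_i\in T$ a *composition*. Let $\mathcal G$ be the set of total compositions; it has no constant coordinate. Put
$$a=3qr^2,\qquad b=(3ra)^2 .$$

**Lemma 2.5.**

1. *If $u$ and $v$ are compositions of terminals from $U$ and from $U'$, respectively, then $\Delta(u,v)$ is covered by at most $b$ sets $\Delta(s,t)$ with $s\in U$ and $t\in U'$.*
2. *The VC dimension $D$ of $\mathcal G$ is at most $(d+q+r)^{O(1)}$.*

*Proof.* Let $u=t_1\circ\dots\circ t_n$. For an interval $I$ of this sequence, let $W(I)$ be the set of coordinates whose first non-$*$ entry occurs in $I$. Call $I$ *consistent* if no term of $I$ conflicts with $u$ on $W(I)$. Single terms are consistent.

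$(*1)$ *The sequence splits into at most $3r$ consistent intervals.*

Split it from left to right into maximal consistent intervals $I_1,\dots,I_p$. For $i<p$, maximality shows that the first term of $I_{i+1}$ conflicts with $u$ at some $h_i\in W(I_i)$. So $h_i$ separates that term from a term of $I_i$. Both terms lie in the gap of $h_j$ for $j\ge i+2$. The members $h_i$ with odd $i$, taken in decreasing order, thus form a ladder. Hence $p\le2r+1\le3r$.

Call $H\subseteq\mathcal A$ *private*, with witnesses $s_h\in T$ for $h\in H$, if the support of $s_h$ meets $H$ exactly in $h$.

$(*2)$ *If $H$ is private and some composition $v$ conflicts with $s_h$ at $h$ for every $h\in H$, then $|H|\le a$.*

By $(*1)$, the sequence defining $v$ has a consistent interval $I$ such that $H'=H\cap W(I)$ has size at least $|H|/(3r)$. For $t\in I$, the members of $H'$ in the support of $t$ form a fan, with terminals $t$ and $s_h$. So there are at most $q$ of them.

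Choose $h\in H'$ and a term $t_h\in I$ whose support contains $h$. Delete the support of $t_h$ from $H'$, and repeat. This selects at least $|H'|/q$ members. Each selected $h$ separates $s_h$ from $t_h$, and both terminals lie in the gaps of the members selected later. In reverse order these members form a ladder. So $|H'|\le qr$, which proves $(*2)$.

$(*3)$ *Suppose that $S\subseteq\Delta(u,v)$ for a composition $v$, or that $u$ is total and $\mathcal G$ shatters $S$. Then $u$ agrees on $S$ with the composition of a subsequence of at most $3ra$ of its terms.*

In each interval $I$ from $(*1)$, keep a minimal set of terms whose supports cover $S\cap W(I)$. By minimality, these terms are the witnesses of a private subset of $S\cap W(I)$. They agree with $u$ at their own coordinates. Under either hypothesis, some composition is opposite to $u$ on all of $S$. By $(*2)$, at most $a$ terms are kept from $I$. Consistency shows that the composition of all kept terms agrees with $u$ on $S$.

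Applying $(*3)$ to both $u$ and $v$, with $S=\Delta(u,v)$, proves (1).

For (2), let $\mathcal G$ shatter a set $S$ of size $n$. By $(*2)$, every private subset of $S$ has size at most $a$. Hence the traces on $S$ of the supports of terminals form a set system of VC dimension at most $a$. There are therefore at most $(n+1)^a$ traces.

The terminals with a given trace have at most $(n+1)^d$ restrictions to $S$, since $\mathcal A$ has no cube of size $d+1$. Now $(*3)$ gives
$$2^n\le(n+1)^{3ra(a+d)},$$
and (2) follows. ∎

Fix $\alpha$. The next lemma smooths a map while keeping its values in $\mathcal G$. Its use of a random scale and repeated trials follows familiar rounding methods [11, 12].

**Lemma 2.6.** *There is a number $\gamma=O(D^{3/2})$, with $\gamma\ge1$, for which the following holds. Let $(X,\ell)$, $g$ and $\omega$ be as in (2.1), with $\omega$ being $1$-Lipschitz. Then there is a random map $z:X\to\mathcal G$ such that, for all $x,y$,*
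$$\mu(z_x,g_x)\le\gamma\omega(x)\ \text{ almost surely},$$
$$\omega(x)\Pr(z_x\ne z_y)\le11\,\ell(x,y),\qquad\mathbf E\,\mu(z_x,z_y)\le\gamma\,\ell(x,y).$$

*Proof.* By Theorem 1.3 and Lemma 2.2, there is a $K$-Lipschitz map $F$ with $\|F(x)-g_x\|\le K\omega(x)$, where $1\le K=O(\sqrt D)$.

A *trial at scale $j\in\mathbf Z$* makes the following independent choices, common to all $x$: a sample $S$ of intensity $\alpha/(8K2^j)$, uniform numbers $\xi_h\in(0,1)$ for $h\in S$, and a uniform number $\zeta\in[66,67]$.

Define $\sigma_x\in\{0,1\}^S$ by $\sigma_x(h)=1$ if and only if $F(x)(h)>\xi_h$. The trial *proposes* for $x$ a member of $\mathcal G$ nearest to $\pi(\sigma_x)$, with ties broken by a fixed order. If $\sigma_x\notin\mathcal G|_S$, it proposes a fixed member of $\mathcal G$. The point $x$ *accepts* if the proposal is within $\zeta KD2^j$ of $F(x)$.

Suppose that $\omega(x)\le2^{j+1}$. Then $\sigma_x=g_x|_S$ with probability at least $3/4$. By Lemma 2.3, $\mu(\pi(g_x|_S),g_x)\le32KD2^j$ with probability at least $3/4$. If both events occur, the proposal is within $64KD2^j$ of $g_x$ and is accepted. So $x$ accepts with probability at least $1/2$.

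For any $x,y$, the proposals differ with probability at most $\ell(x,y)/2^j$. The probability that they coincide but exactly one of $x,y$ accepts is also at most $\ell(x,y)/2^j$.

Run an infinite sequence of independent trials at every scale. Choose $U$ uniformly in $[0,1)$. If $\omega(x)>0$, put $j(x)=\lfloor\log_2\omega(x)+U\rfloor$, and let $z_x$ be the first proposal that $x$ accepts at scale $j(x)$. If $\omega(x)=0$, put $z_x=g_x$. Then $\mu(z_x,g_x)\le135KD\,\omega(x)$.

The second assertion is trivial if $\ell(x,y)\ge\omega(x)/2$. Otherwise,
$$\Pr(j(x)\ne j(y))\le3\ell(x,y)/\omega(x).$$
When the scales agree, each trial treats $x$ and $y$ differently with probability at most $4\ell(x,y)/\omega(x)$. The expected number of trials until $x$ accepts is at most two. This proves the second assertion.

The third assertion follows from the second, because
$$\mu(z_x,z_y)\le\ell(x,y)+136KD(\omega(x)+\omega(y)).\qquad∎$$

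We now verify Lemma 2.1(3). Let $(X,\ell)$ be a finite metric space with $T\subseteq X$ and $\ell\ge\mu$ on $T$.

For $x\in X$, let $g_x\in\mathcal G$ be the composition of all terminals in order of their distance from $x$, with ties broken by a fixed order. Let $g_x^R$ be the composition of the initial segment within distance $R$; it is the all-$*$ vector if the segment is empty. Let $m_h(x)$ be the distance from $x$ to the union of the two sides of $h$. Then $g_x^R(h)=g_x(h)$ if $m_h(x)\le R$, and $g_x^R(h)=*$ otherwise. Lemma 2.5(1) gives
$$\mu(g_x^R,g_y^{R'})\le b\big(R+R'+\ell(x,y)\big).\tag{2.5}$$

For $1\le k\le r$, let $R_k(x)$ be the least radius of a closed ball about $x$ containing all terminals of some ladder of size $k$. Put $R_0=0$. These functions are $1$-Lipschitz, and $0<R_1\le\dots\le R_r$.

$(*4)$ *If $1\le k\le r$ and $m_h(x)>R_{k-1}(x)$, then the side of $h$ farther from $x$ is at distance at least $R_k(x)$. Moreover, $m_h(x)\le R_r(x)$ for every $h$.*

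Indeed, the terminals of a ladder of size $k-1$ within distance $R_{k-1}(x)$ lie in the gap of $h$. Put $h$ in front of this ladder, with a nearest terminal from each side. This gives a ladder of size $k$. The same argument would give a ladder of size $r+1$ if $m_h(x)>R_r(x)$.

So only $r$ scales matter at each point. We treat them from the largest to the smallest. Put
$$\varepsilon=\frac1{6r},\qquad M=2\gamma b,\qquad M_k=\gamma b(1-3\varepsilon)^{k-r},\qquad\Gamma=\frac{5M}\varepsilon .$$
Then $\gamma b\le M_k\le M$ for $0\le k\le r$. Define $\Lambda_r=11$ and $L_r=\gamma b$, and recursively
$$\Lambda_{k-1}=\Lambda_k+34\Gamma,\qquad L_{k-1}=L_k+4M\Lambda_{k-1}+3\gamma\Gamma .$$

**Lemma 2.7.** *For each $k=r,\dots,0$, there is a random map $z:X\to\mathcal G$ such that, for all $x,y$:*

- *(a) $\mu(z_x,g_x^{R_k(x)})\le M_kR_k(x)$ almost surely;*
- *(b) $R_k(x)\Pr(z_x\ne z_y)\le\Lambda_k\ell(x,y)$;*
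- *(c) $\mathbf E\,\mu(z_x,z_y)\le L_k\ell(x,y)$.*

*Proof.* By $(*4)$, we have $g_x=g_x^{R_r(x)}$. So the case $k=r$ follows from (2.5) and Lemma 2.6, applied with the metric $b\ell$ and with $\omega=bR_r$.

Suppose that $z$ is given for some $k\ge1$. Write $R=R_k$ and $R'=R_{k-1}$. Choose $\theta$ uniformly in $[1-2\varepsilon,1-\varepsilon]$, independently of $z$. Put
$$Y=\{x:R'(x)\le(\theta-\varepsilon)R(x)\},\qquad Y_v=\{x\in Y:z_x=v\}\quad(v\in\mathcal G).$$
We keep $z$ outside $Y$ and modify it separately on each $Y_v$.

*Construction on $Y_v$.* For $x\in Y_v$, put
$$\hat g_x=g_x^{\theta R(x)}\circ v\in\mathcal G .$$
By (a), $\mu(\hat g_x,v)\le MR(x)$.

Let $n'_h(x)$ be the distance from $x$ to the side of $h$ labelled $v(h)$, and let $n_h(x)$ be the distance to the other side. Write $[\,\cdot\,]$ for truncation to $[0,1]$. For $x\in X$ define
$$w_x(h)=\mathbf 1_{\{n_h(x)\le\theta R(x)\}}\left[\frac{n'_h(x)-n_h(x)}{\varepsilon R(x)}\right].$$
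If $w_x(h)\ne0$, then $h\in\Delta(g_x^{\theta R(x)},v)$. Conversely, if $h$ belongs to this set and $m_h(x)>R'(x)$, then $(*4)$ gives $n'_h(x)\ge R(x)$, and so $w_x(h)=1$.

Equip $Y_v$ with the metric $\ell_v(x,y)=\|w_x-w_y\|+\Gamma\ell(x,y)$. We claim that
$$\mu(\hat g_x,\hat g_y)\le\ell_v(x,y)+bR'(x)+bR'(y)\qquad(x,y\in Y_v).\tag{2.6}$$
Abbreviate $\ell=\ell(x,y)$. If $2\ell>\varepsilon\min\{R(x),R(y)\}$, then the left side is at most $M(R(x)+R(y))\le\Gamma\ell$.

Otherwise take $h\in\Delta(\hat g_x,\hat g_y)$, say with $\hat g_x(h)\ne v(h)=\hat g_y(h)$. Then $w_y(h)=0$. If $m_h(x)>R'(x)$, then $|w_x(h)-w_y(h)|=1$. If $m_h(x)\le R'(x)$, then
$$m_h(y)\le(\theta-\varepsilon)R(x)+\ell\le\theta R(y)+2\ell-\varepsilon R(x)\le\theta R(y).$$
In this last case $\hat g$ agrees with $g$ at $h$ for both $x$ and $y$, and hence
$$h\in\Delta\big(g_x^{R'(x)+2\ell},\,g_y^{R'(y)+2\ell}\big).$$
This set is symmetric in $x$ and $y$. By (2.5), its weight is at most $b(R'(x)+R'(y)+5\ell)$. Since $5b\le\Gamma$, we obtain (2.6).

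The function $bR'$ is $1$-Lipschitz for $\ell_v$. Conditionally on $z$ and $\theta$, apply Lemma 2.6 on each $(Y_v,\ell_v)$ to $\hat g$, with $\omega=bR'$. Call the resulting map $z'$, and put $z'_x=z_x$ outside $Y$.

*Verification of (a).* For $x\in Y$, the vector $\hat g_x$ extends $g_x^{R'(x)}$, so $\mu(z'_x,g_x^{R'(x)})\le\gamma bR'(x)$. For $x\notin Y$, we have $R'(x)>(1-3\varepsilon)R(x)$, so
$$\mu(z'_x,g_x^{R'(x)})\le M_kR(x)\le M_{k-1}R'(x).$$
In both cases we also have $\mu(z_x,z'_x)\le2MR(x)$.

*Verification of (b) and (c).* Fix $x,y$, and put $\ell=\ell(x,y)$ and $\bar R=\max\{R(x),R(y)\}$. Every $\lambda$-Lipschitz function $\phi$ satisfies
$$\left|\left[\frac{\phi(x)}{R(x)}\right]-\left[\frac{\phi(y)}{R(y)}\right]\right|\le\frac{(\lambda+1)\ell}{\bar R}.\tag{2.7}$$
Indeed, suppose that the two truncated values are $u>u'$, in this order. Then $uR(x)-u'R(y)\le\phi(x)-\phi(y)\le\lambda\ell$. Since $|R(x)-R(y)|\le\ell$, this gives (2.7).

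The density of $\theta$ is $1/\varepsilon$. By (2.7), exactly one of $x,y$ belongs to $Y$ with probability at most $2\ell/(\varepsilon\bar R)$. Let $\mathcal B$ be the event that this happens or that $z_x\ne z_y$. Then
$$\bar R\Pr(\mathcal B)\le(\Lambda_k+\Gamma)\ell.\tag{2.8}$$

Next condition on $z$, and suppose that $z_x=z_y=v$. Applying (2.7) to the two factors defining $w$ gives
$$\mathbf E_\theta|w_x(h)-w_y(h)|\le\frac{5\ell}{\varepsilon\bar R}\qquad(h\in\mathcal A).$$
Whatever $\theta$ is, only coordinates in $\Delta(v,g_x^{R(x)})\cup\Delta(v,g_y^{R(y)})$ contribute to $\|w_x-w_y\|$. By (a), they have total weight at most $2M\bar R$. Therefore
$$\mathbf E_\theta\big(\|w_x-w_y\|+\Gamma\ell\big)\le3\Gamma\ell.\tag{2.9}$$

Outside $\mathcal B$, either $z'_x=z'_y$, or $x$ and $y$ belong to a common $Y_v$. On $\mathcal B$, we have $\mu(z'_x,z'_y)\le\mu(z_x,z_y)+4M\bar R$. Hence (2.8), (2.9) and Lemma 2.6 give
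$$R'(x)\Pr(z'_x\ne z'_y)\le(\Lambda_k+\Gamma+33\Gamma/b)\,\ell\le\Lambda_{k-1}\ell,$$
$$\mathbf E\,\mu(z'_x,z'_y)\le\big(L_k+4M(\Lambda_k+\Gamma)+3\gamma\Gamma\big)\ell\le L_{k-1}\ell .\qquad∎$$

Take $k=0$. Since $\alpha$ is positive, the terminals at distance zero from a terminal $t$ do not conflict with $t$. So $g_t^0$ extends $t$, and by (a), $z_t$ extends $t$ almost surely. By (c), the map $F(x)=\mathbf E\,z_x$ satisfies Lemma 2.1(3) with $L=L_0$.

The recursions give $L_0=O(r^2M\Gamma)$, which is $(d+q+r)^{O(1)}$ by Lemma 2.5(2). Duplication preserves $d,q,r$, so the same bound holds for $\rho^*$. This completes the proof of Theorem 1.2. ∎

## 3 Concluding remarks

**Examples.** Suppose that $\mathcal A$ has no $k$ pairwise crossing partial cuts, where $k\ge2$. Then $d,q,r<k$, so $\rho(\mathcal A)\le k^{O(1)}$, however many pairs cross irregularly.

Unbounded crossing need not be an obstacle. Place the terminals arbitrarily in $\mathbf R^p$, and take all bipartitions defined by hyperplanes. Since $p+1$ hyperplanes form fewer than $2^{p+1}$ regions, the locking ratio is $O(\sqrt p)$. Similarly, take all bipartitions having a side of size at most $s$. A cube of size $n$ has at least $2^{n-1}$ terminals in every side, so the ratio is $O(\sqrt{1+\log s})$, independently of $|T|$.

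**Computation and integrality.** For a given network with rational capacities and an explicitly listed family, the best factor is the optimum of a linear program in edge-node form. A multiflow meeting our upper bounds can thus be found in polynomial time. It may be fractional. The exact theorems [8, 10] also give integral multiflows under Eulerian conditions, and we prove no such statement here.

**The exponents.** The exponent in the upper bound of Theorem 1.2 has not been optimized. Theorem 1.3 is sharp in the worst case for each $d$. For an individual family of bipartitions, our bounds place the ratio between the orders $d^{1/3}$ and $d^{1/2}$. It would be interesting to find a combinatorial parameter that determines it within a constant factor.
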